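# The Value of Graph Density for the Graph Laplacian Regularized Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of latent variables $\Theta^*$ from $Y=\Theta^*X+\Omega$ by least squares with a graph Laplacian penalty, and determine how much accuracy the density of the graph can be worth. Replacing a weighted graph on $m$ vertices by a suitable reweighted subgraph of average degree $D$ multiplies the risk, in the worst case, by
$$\exp\Big(\Theta\Big(\frac{\log m}{D\log(2+D/\log m)}\Big)\Big).$$
The upper bound is attained by a random subgraph that is drawn in polynomial time without seeing any data. It holds in expectation for every signal, every $X$ of full row rank, every noise level and every regularization parameter. The lower bound holds even if the subgraph is chosen with knowledge of all of these. Logarithmic degree is therefore necessary and sufficient for preserving the risk up to a constant. The main tool is a new sparsification theorem: every Laplacian $L$ has a random sparsifier $\tilde L$ with $O(m\log m)$ edges such that $\mathbb E\tilde L=L$ and $\mathbb E\tilde L^2\preceq 2L^2$. For nearly regular unweighted graphs, a single subgraph of this size preserves the vector $Lx$ for all $x$.

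## 1 Introduction

We consider one step of representation learning: estimating the latent variables $\Theta^*$ when the coefficient matrix $X$ is known and the rows of $\Theta^*$ are the vertices of a graph. In collaborative filtering, for example, the rows are user preferences and the graph is a social network. The usual way to exploit the graph is to penalize $\operatorname{tr}(\Theta^TL\Theta)$, where $L$ is its Laplacian.

Yang, Dong and Toni (2019) asked which properties of the graph determine the error of this estimator. Their analysis singles out the alignment $\|L\Theta^*\|_F$ and the eigenvalue $\lambda_2(L)$. From it they infer that a dense graph, if aligned with the signal, gives a smaller error than a sparse one. They do not quantify this advantage.

Spectral sparsification may suggest that there is no advantage, since it approximately preserves all eigenvalues with $O(m)$ edges. However, it does not preserve the alignment. Each row of $L\Theta^*$ is a sum of differences along edges, and for a smooth signal it is small because these differences cancel. Deleting edges destroys the cancellation, and the bias can grow by a power of $m$. The question is whether a sparse graph can retain these cancellations on an arbitrary graph, for a signal that is not known in advance.

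Our contributions are the following:

- We construct, for every weighted graph, an unbiased sparsifier whose error on any vector $x$ is controlled by $\|Lx\|_2$. It preserves the risk of every estimation problem on that graph (Theorem 1).
- We prove a matching lower bound for all degrees, from a constant to a constant multiple of $m$ (Theorem 2).
- We remove the randomization for nearly regular unweighted graphs (Theorem 3).

Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the results. Section 5 proves the upper bound and Section 6 proves the lower bound on explicit graphs. Section 7 concludes, and the appendices contain the remaining proofs.

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. The pseudoinverse is $A^+$ and the semidefinite order is $\preceq$. The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural and $m\ge2$.

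## 2 Related work

A spectral sparsifier satisfies $(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L$ (Spielman and Teng, 2011). Independent sampling gives one with $O(m\log m/\varepsilon^2)$ edges (Spielman and Srivastava, 2011), and $O(m/\varepsilon^2)$ edges suffice (Batson et al., 2012). Later variants include graphical sketches (Chu et al., 2018), singular value sparsifiers (Ahmadinejad et al., 2023; Anand, 2026) and unbiased sparsifiers (Ercan, 2026). They measure error relative to quadratic forms such as $x^TLx$. By Theorem 2, no guarantee that is always attainable with $O(m)$ edges can preserve the risk.

The closest statistical results are those of Sadhanala et al. (2016) and Calandriello et al. (2018). They bound the effect of sparsification on Laplacian smoothing in terms of the value of the penalty. For a unit eigenvector with eigenvalue $\lambda$ and a smoothing parameter $t\ll1/\lambda$, the penalty is of order $t\lambda$, while the squared bias is of order $(t\lambda)^2$. Such bounds can thus exceed the risk by an arbitrary factor. We know of no earlier bound relative to the risk itself on general graphs.

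Our construction follows the partial coloring approach of Reis and Rothvoss (2020), with linear constraints as in Jambulapati et al. (2024) and Lau et al. (2024). The new ingredient is Lemma 1. It starts from the fact that the normal cones of a vertex-transitive polytope have equal measure, which Chandrasekaran et al. (2012) used for linear inverse problems. A group symmetry argument also underlies the sparsifiers of Basu et al. (2026) for abelian Cayley graphs. Here the graph has no symmetry, and we use only the exchangeability of an auxiliary Gaussian matrix.

## 3 Graph Laplacian regularized estimator

### 3.1 Graph Laplacian and reweighted subgraphs

A graph on $m$ vertices with edge set $E$ and weights $w_e>0$ has Laplacian
$$L=\sum_{e\in E}w_eb_eb_e^T,$$
where $b_e$ is the difference of the coordinate vectors of the endpoints of $e$. We identify a graph with its Laplacian. A *reweighted subgraph* replaces the $w_e$ by arbitrary nonnegative numbers. Its *average degree* is $2/m$ times the number of positive weights.

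### 3.2 The estimation problem

We observe $Y=\Theta^*X+\Omega$. Here $\Theta^*\in\mathbb R^{m\times k}$, the matrix $X\in\mathbb R^{k\times n}$ has rank $k$, and $\Omega$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma\ge0$. The estimator and its risk are
$$\hat\Theta_L=\arg\min_\Theta\ \frac1{2n}\|Y-\Theta X\|_F^2+\alpha\operatorname{tr}(\Theta^TL\Theta),\qquad R(L)=\mathbb E_\Omega\|\hat\Theta_L-\Theta^*\|_F^2 .$$
We call $(\Theta^*,X,\sigma,\alpha)$, with $\alpha>0$, an *instance*. Nothing is assumed about $\Theta^*$. Random subgraphs are always independent of $\Omega$.

## 4 Estimation error analysis

### 4.1 Key notations

Let $XX^T$ have orthonormal eigenvectors $q_j$ and eigenvalues $s_j$. Put $\theta_j=\Theta^*q_j$, $t_j=2n\alpha/s_j$ and $S_j=(I+t_jL)^{-1}$. The normal equation $\hat\Theta_LXX^T+2n\alpha L\hat\Theta_L=YX^T$ gives
$$\hat\Theta_Lq_j=S_j\big(\theta_j+\sigma s_j^{-1/2}g_j\big),\tag{1}$$
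where $g_j\sim\mathcal N(0,I_m)$ does not depend on $L$. Hence
$$R(L)=\sum_{j=1}^k\Big(\|(I-S_j)\theta_j\|^2+\frac{\sigma^2}{s_j}\|S_j\|_F^2\Big).\tag{2}$$
We also set
$$H=m\log m,\qquad \varphi(z)=\frac1{z\log(2+z)},\qquad \psi=\psi(m,D)=\varphi\Big(\frac D{\log m}\Big).$$

### 4.2 The second moment condition

The variance in (2) depends only on eigenvalues. The bias is $(I-S_j)\theta_j=t_jLS_j\theta_j$, so it depends on how $L$ acts on vectors. This motivates the following condition on a random Laplacian $\tilde L$:
$$\mathbb E\tilde L=L,\qquad \mathbb E(\tilde L-L)^2\preceq\beta L^2,\qquad (1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L\ \text{ always}.\tag{3}$$
The middle inequality says that $\mathbb E\|\tilde Lx-Lx\|^2\le\beta\|Lx\|^2$ for every $x$. Section 6.4 shows that independent edge sampling is far from achieving it.

### 4.3 Main results

**Theorem 1.** *There are absolute constants $C,D_0$ and a randomized polynomial time algorithm with the following property. Given only a weighted graph $L$ on $m$ vertices and $D\ge D_0$, it returns a reweighted subgraph $\tilde L$ of average degree at most $D$ that satisfies (3) with $\beta=e^{C\psi}-1$ and $\varepsilon=C/\sqrt D$. Moreover, for every instance,*
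$$\big|\mathbb ER(\tilde L)-R(L)\big|\le(e^{C\psi}-1)R(L),\qquad \mathbb E\|\hat\Theta_{\tilde L}-\hat\Theta_L\|_F^2\le(e^{C\psi}-1)R(L).\tag{4}$$

Running time is counted in real arithmetic operations and eigendecompositions.

**Theorem 2.** *Let $1\le D\le m/9$. There are a connected, regular, unweighted graph $L$ on at most $m$ vertices and an instance such that every reweighted subgraph $\tilde L$ of average degree at most $D$ satisfies*
$$R(\tilde L)\ge e^{c\psi(m,D)}R(L)>0 .$$
*If $D\ge\log m$, this holds for all weighted graphs of average degree at most $D$ on the same vertices.*

Let $\rho(m,D)$ be the infimum of the factors $\rho$ with the following property: every graph on at most $m$ vertices has a random reweighted subgraph of average degree at most $D$ with $\mathbb ER(\tilde L)\le\rho R(L)$ for all instances. Since $\psi$ increases with $m$, the two theorems determine this quantity.

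**Corollary 1.** *For $D_0\le D\le m/9$,*
$$\log\rho(m,D)\asymp\frac{\log m}{D\log(2+D/\log m)} .$$

These results can be interpreted as follows.

(a) There are two regimes. For $D\le\log m$, density can be worth a factor $m^{\Theta(1/D)}$. For $D\ge\log m$, it is worth only $1+\Theta(\psi)$. In particular, degree $O(\log m/(\eta\log(1/\eta)))$ preserves every risk within a factor $1\pm\eta$, for $\eta\le1/2$.

(b) At degree $C\log m$, both quantities of Yang et al. (2019) are preserved: $\lambda_2(\tilde L)\ge\lambda_2(L)/2$ and $\mathbb E\|\tilde L\Theta^*\|_F^2\le2\|L\Theta^*\|_F^2$. The required degree does not depend on $k$ or on the edge weights.

(c) Knowing the signal does not help in the worst case. Theorem 1 uses no information about the instance, while Theorem 2 allows full knowledge of it. Since reweighting includes rescaling, Theorem 2 also allows $\alpha$ to be retuned.

Theorem 1 holds for each instance on average over $\tilde L$. For nearly regular graphs, one subgraph serves all instances.

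**Theorem 3.** *Let $L$ be unweighted with all degrees in $[\Delta/\kappa,\Delta]$, and let $0<\varepsilon\le1/2$. There is a reweighted subgraph $\tilde L$ with at most $C\kappa\, m\log m/\varepsilon^2$ edges such that*
$$\|\tilde Lx-Lx\|\le\varepsilon\|Lx\|\quad\text{for all }x,\tag{5}$$
*and $\mathbb E_\Omega\|\hat\Theta_{\tilde L}-\hat\Theta_L\|_F^2\le4\varepsilon^2R(L)$ for every instance.*

By Theorem 2, the order $m\log m$ is optimal for fixed $\kappa$ and $\varepsilon$. The proof of Theorem 3 is in Appendix D.

## 5 Proofs

For a Laplacian $M=\sum_{e\in E}w_eb_eb_e^T$ and $\delta\in\mathbb R^E$, write
$$M_\delta=\sum_{e\in E}\delta_ew_eb_eb_e^T .$$
If $\delta\in[-1,1]^E$, then $M+M_\delta$ is a reweighted subgraph in which the edges with $\delta_e=-1$ are deleted. Every $b_e$ is orthogonal to $\ker M$, so $M_\delta=M_\delta M^+M$.

### 5.1 Cited results and lemmas

**Fact A** (Spielman and Srivastava, 2012, Theorem 2 with parameter $1/2$). *If $P$ is an orthogonal projector of rank $r$ on $\mathbb R^N$, there is a set $J$ of at least $\lfloor r/4\rfloor$ coordinates with $P_{JJ}\succeq\frac r{4N}I$.*

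**Fact B** (Lau et al., 2024, Theorem 1.1). *Let $A_1,\dots,A_p\succeq0$ be $m\times m$ matrices with $\sum A_e\preceq I$ and $p\ge Cm$. Let $\mathcal V\subseteq\mathbb R^p$ be a subspace of codimension at most $p/5$. In deterministic polynomial time one can find $\delta\in\mathcal V\cap[-1,1]^p$ with at least $cp$ entries in $\{-1,1\}$ and $\|\sum\delta_eA_e\|\le16\sqrt{m/p}$.*

The key lemma says that most directions of reweighting respect the cancellations in $M\Theta$, whatever the graph and the signal.

**Lemma 1.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $M$ have $m$ vertices and $N\ge8/\gamma$ edges, and let $\Theta$ be any matrix with $m$ rows. The quadratic form $\delta\mapsto\|M_\delta\Theta\|_F^2$ has at most $\gamma N$ eigenvalues larger than*
$$\frac{e^{C_\gamma\varphi(N/H)}-1}{N}\,\|M\Theta\|_F^2 .$$

The next three lemmas are proved in Appendices A, B and C.

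**Lemma 2.** *Let $h$ be a Gaussian vector in $\mathbb R^p$ with covariance $\succeq\tau^2I$, where $\tau>0$. The probability that all $h_e\ge0$ and $\sum_eh_e\le a\tau p$ is at most $(2a)^p$ for $a>0$. It is at most $\exp(-pe^{-15a^2})$ for $a\ge1$.*

**Lemma 3.** *Suppose that an oracle, given an $m\times m$ matrix $Q\succeq0$, returns $A\succeq0$ with $\langle A,Q\rangle\le\operatorname{tr}Q$. With $m$ calls and polynomial time one obtains outputs satisfying $\frac1m\sum_{j=1}^mA_j\preceq4I$.*

**Lemma 4.** *If (3) holds with $\varepsilon\le1/2$, then for every instance*
$$|\mathbb ER(\tilde L)-R(L)|\le(3\beta+8\varepsilon^2)R(L),\qquad \mathbb E\|\hat\Theta_{\tilde L}-\hat\Theta_L\|_F^2\le(\beta+4\varepsilon^2)R(L).$$

### 5.2 Proof of Theorem 1

We may assume $D\le m$, since otherwise we return $L$. The algorithm works in rounds. Let the current graph $M$ have $N>Dm/2$ edges. Take $\gamma=1/15$ and put $\beta_N=e^{C_\gamma\varphi(N/H)}-1$.

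*Step 1: one signal.* Given $\Theta$, we find $\delta\in[-1,1]^E$ with at least $cN$ entries equal to $-1$, at least $cN$ entries equal to $+1$, and
$$\|M_\delta\Theta\|_F^2\le\beta_N\|M\Theta\|_F^2,\qquad \pm M_\delta\preceq56\sqrt{m/N}\,M.\tag{6}$$

Let $\mathcal V$ be spanned by the eigenvectors of the form in Lemma 1 whose eigenvalues do not exceed the stated threshold. Split $E$ into sets $E_1,E_2$, each of size at least $N/3$. The space $\mathcal V\cap\mathbb R^{E_i}$ has codimension at most $N/15\le|E_i|/5$ in $\mathbb R^{E_i}$.

Apply Fact B to this space and the matrices $w_e(M^+)^{1/2}b_eb_e^T(M^+)^{1/2}$, $e\in E_i$, to obtain $\delta^{(i)}$. After changing signs if necessary, $\delta^{(1)}$ has at least $cN$ entries $-1$ and $\delta^{(2)}$ has at least $cN$ entries $+1$. The sum $\delta=\delta^{(1)}+\delta^{(2)}$ lies in $\mathcal V$ and has $\|\delta\|^2\le N$. Since $32\sqrt3\le56$, it satisfies (6).

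*Step 2: all signals.* Given $Q\succeq0$, run Step 1 with $\Theta=M^+Q^{1/2}$ and return $A=\beta_N^{-1}M^+M_\delta^2M^+$. Then
$$\langle A,Q\rangle\le\|MM^+Q^{1/2}\|_F^2\le\operatorname{tr}Q .$$
Lemma 3 therefore gives $\delta_1,\dots,\delta_m$ with $\frac1m\sum_jM_{\delta_j}^2\preceq4\beta_NM^2$.

Choose $j$ and a sign uniformly and independently, and set $M'=M\pm M_{\delta_j}$. For either sign, $M'$ has at most $(1-c)N$ edges. Conditionally on $M$,
$$\mathbb EM'=M,\qquad \mathbb EM'^2\preceq(1+4\beta_N)M^2\preceq e^{C_1\varphi(N/H)}M^2,\tag{7}$$
where $C_1=4C_\gamma$.

*Step 3: iteration.* Start from $M_0=L$, and stop when at most $Dm/2$ edges remain. There are $O(\log m)$ rounds. The edge counts $N_t$ at the starts of these rounds decrease geometrically and exceed $Dm/2$. We have $\varphi(\lambda z)\le\varphi(z)/\lambda$ for $\lambda\ge1$, and $\varphi(z/2)\le4\varphi(z)$. Thus, in every run,
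$$\sum_t\varphi(N_t/H)\le C\psi,\qquad\sum_t\sqrt{m/N_t}\le C/\sqrt D .$$
For large $D_0$, the second sum and (6) give the last part of (3) with $\varepsilon=C/\sqrt D\le1/2$.

By (7), $M_t$ is a martingale, and for every $x$ the process
$$\exp\Big(-C_1\sum_{s<t}\varphi(N_s/H)\Big)\|M_tx\|^2$$
is a supermartingale. Hence $\mathbb E\tilde L=L$ and $\mathbb E\tilde L^2\preceq e^{C\psi}L^2$, which proves (3).

Finally, $1/D\le C\psi$ for $D\le m$. Lemma 4 now gives (4) after enlarging $C$. ∎

### 5.3 Proof of Lemma 1

If $M\Theta=0$, the form vanishes. Otherwise normalize $\|M\Theta\|_F=1$. Let $Z$ be a standard Gaussian matrix of the same shape as $\Theta$, and denote their rows by $Z_i$ and $\Theta_i$. For $e=\{i,j\}$ define
$$h_e=w_e\langle Z_i-Z_j,\ \Theta_i-\Theta_j\rangle .$$
Then $\langle h,\delta\rangle=\langle Z,M_\delta\Theta\rangle$. So the covariance matrix of $h$ is the matrix of our quadratic form, and $\sum_eh_e=\langle Z,M\Theta\rangle$ is standard normal.

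The rows of $Z$ are exchangeable. Therefore, with probability at least $1/m!\ge2e^{-H}$, the identity maximizes $\sum_i\langle Z_{\pi(i)},\Theta_i\rangle$ over all permutations $\pi$. On this event, comparison with the transposition of $i$ and $j$ shows that $h_e\ge0$ for every edge. Also $\mathbb P(\sum_eh_e>\sqrt{2H})\le e^{-H}$. Consequently
$$\mathbb P\Big(h_e\ge0\text{ for all }e,\ \ \sum_eh_e\le\sqrt{2H}\Big)\ge e^{-H}.\tag{8}$$

We show that (8) is incompatible with many large eigenvalues. Let $r=\lceil\gamma N\rceil$ and let $s^2$ be the $r$-th largest eigenvalue. It suffices to bound $s^2$, and we may assume $s>0$. The covariance of $h$ dominates $s^2P$ for a projector $P$ of rank $r$. By Fact A, there is a set $J$ of $p\ge\gamma N/8$ edges on which $h_J$ has covariance $\succeq\tau^2I$, with $\tau^2=\gamma s^2/4$.

Put $a=\sqrt{2H}/(\tau p)$ and $z=N/H$. Then
$$Ns^2=\frac{8NH}{\gamma a^2p^2}\le\frac{512}{\gamma^3za^2}.\tag{9}$$
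The event in (8) implies the event of Lemma 2 for $h_J$. The two bounds of that lemma give
$$a\ge\tfrac12e^{-8/(\gamma z)},\qquad\max(a,1)^2\ge\tfrac1{15}\log(\gamma z/8).$$

Suppose first that $z$ exceeds a sufficiently large constant $z_\gamma$. The second bound gives $a^2\ge\frac1{30}\log(2+z)$, so $Ns^2\le C_\gamma\varphi(z)$ by (9).

If $z\le z_\gamma$, the first bound and (9) give $Ns^2\le(K/z)e^{K/z}\le e^{2K/z}-1$, where $K$ depends only on $\gamma$. In this range $1/z\le\log(2+z_\gamma)\varphi(z)$.

In both cases $Ns^2\le e^{C_\gamma\varphi(z)}-1$. ∎

## 6 Validation on explicit graphs

This section proves Theorem 2 and gives two further examples. The graph under study has $m_0\le m$ vertices.

### 6.1 A limiting risk

For $\Phi\in\mathbb R^{m_0\times k_0}$, $v>0$ and a Laplacian $A$, define
$$f(A)=\|A\Phi\|_F^2+v\operatorname{tr}(I+A)^{-2}.$$

**Lemma 5.** *Let $\mathcal A$ be a class of Laplacians that is closed under nonnegative scaling, and whose edges join vertices with distinct rows of $\Phi$. If $\inf_{\mathcal A}f>\rho f(tL)$ for some $t>0$, then there is an instance with $R(\tilde L)\ge\rho R(L)$ for all $\tilde L\in\mathcal A$.*

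*Proof.* Take $\Theta^*=[s\Phi,\,0]$ with one extra zero column, $XX^T=\operatorname{diag}(s,\dots,s,1)$, $\sigma^2=v$ and $2n\alpha=t$. With $A=t\tilde L$ and $U=(I+A/s)^{-1}\Phi$, formula (2) becomes
$$R(\tilde L)=\|AU\|_F^2+v\operatorname{tr}(I+A)^{-2}+O(1/s),$$
uniformly in $A$. In particular $R(L)\to f(tL)$ as $s\to\infty$.

Consider any sequence in $\mathcal A$ with bounded risk as $s\to\infty$. Along it, $\Phi-U=AU/s\to0$ and $\operatorname{tr}(U^TAU)$ is bounded. Since edges join distinct rows of $\Phi$, the weights of $A$ are bounded. Hence $R(\tilde L)-f(A)\to0$ along the sequence, and the claim holds for large $s$. ∎

### 6.2 Large degree: Hamming graphs

Let $z=D/\log m$ and choose
$$q=\min\{m,\lceil(3+16z)^2\rceil\},\qquad d=\lfloor\log m/\log q\rfloor .$$
Let $L$ join the points of $\{1,\dots,q\}^d$ that differ in exactly one coordinate. Its degree is $\Delta=d(q-1)$. We have $q\ge9$ and $d\ge\log m/(2\log q)$, so $d/D\ge c\psi$. Also $\Delta\ge8D$. This is immediate if $q=m$, and otherwise follows from $(q-1)/\log q\ge\sqrt q$.

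Define $\Phi_{x,(a,j)}=\mathbf 1\{x_a=j\}$, whose rows are distinct. Let $A$ be any Laplacian on these vertices, with weights $w_{xy}$ and weighted degrees $u_x=A_{xx}$.

In row $x$ of $A\Phi$, the $d$ entries with $j=x_a$ sum to at least $u_x$. Each other entry equals $-\sum_{y:y_a=j}w_{xy}$, and every $w_{xy}$ occurs in at least one of these. Thus
$$\|A\Phi\|_F^2\ge\sum_xu_x^2/d+\sum_{x,y}w_{xy}^2,$$
with equality for multiples of $L$.

Suppose $A$ has average degree at most $D$, and let $u$ be the mean of the $u_x$. The Cauchy–Schwarz and Jensen inequalities give
$$f(A)\ge m_0\big[(1/d+1/D)u^2+v(1+u)^{-2}\big].\tag{10}$$
The eigenvalues of $uL/\Delta$ have mean $u$ and variance $u^2/\Delta$. The second derivative of $(1+\lambda)^{-2}$ is at most 6 for $\lambda\ge0$. Therefore, for $v\le1$ and every $u>0$,
$$f(uL/\Delta)\le m_0\big[(1/d+4/\Delta)u^2+v(1+u)^{-2}\big].\tag{11}$$

Take $v=1/d$ and $b=\min(1,d/D)$, so that $4d/\Delta\le b/2$. Let
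$$g(b)=\min_{u\ge0}\big[(1+b)u^2+(1+u)^{-2}\big]\le1 .$$
The minimizer solves $(1+b)u(1+u)^3=1$, so it is at least $1/4$. Hence $g(b/2)\le g(b)-b/32$. By (10) and (11),
$$\frac{\inf_Af(A)}{\inf_tf(tL)}\ge\frac{g(b)}{g(b/2)}\ge1+\frac b{32}\ge1+c\min(1,\psi).$$
With Lemma 5, this proves Theorem 2, against arbitrary graphs, whenever $\log m/D$ is at most any fixed constant.

For smaller $D$, take $q=9$ and $v=1/D$ in (10) and (11). The ratio is then at least $c\sqrt{\log m/D}$. So logarithmic degree is necessary for a bounded loss even when new edges are allowed.

### 6.3 Small degree: honeycomb graphs

Now let $\log m/D$ exceed a large constant. Put $d=2\lceil2D\rceil$, $\ell=\lfloor m^{1/d}\rfloor\ge3$ and $\omega=2\pi/\ell$.

The vertices are the points $x\in\mathbb Z_\ell^d$ whose coordinate sum $s(x)$ is 0 or 1 modulo $\ell$. Join each $x$ with $s(x)=0$ to $x+e_1,\dots,x+e_d$. This graph is connected and $d$-regular, with $m_0=2\ell^{d-1}\le m$. Identifying $\mathbb C$ with $\mathbb R^2$, define
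$$\Phi_{x,a}=\exp\big(\mathrm i\omega(x_a-s(x)/d)\big),\qquad v=\omega^2/d .$$
Adjacent vertices have distinct rows.

Let $A$ be a reweighted subgraph whose edge at $x$ in direction $a$ has weight $w_{x,a}$, and put $u_x=\sum_aw_{x,a}$. Direct calculation gives
$$|(A\Phi)_{x,a}|=\big|u_x(e^{\mathrm i\omega/d}-1)-w_{x,a}(e^{\mathrm i\omega}-1)\big|.\tag{12}$$

If $A$ has average degree at most $D$, then at least half of the vertices have $w_{x,a}=0$ in at least $d/2$ directions. At such a vertex, the row of $A\Phi$ has squared norm at least $\frac d2(u_x\omega/2d)^2=vu_x^2/8$. By Jensen's inequality, $((I+A)^{-2})_{xx}\ge(1+u_x)^{-2}$. Since $u^2/8+(1+u)^{-2}\ge1/8$, we obtain
$$f(A)\ge m_0v/16 .$$

For $A=uL/d$, the first order terms in (12) cancel and each entry has modulus at most $u\omega^2/d$. Thus $\|A\Phi\|_F^2\le m_0vu^2\omega^2$.

By Fourier analysis, a uniformly chosen eigenvalue of $L/d$ has the law of $1\pm|d^{-1}\sum_a\zeta_a|$, where the $\zeta_a$ are independent uniform $\ell$-th roots of unity. Group the roots in pairs. The eigenvalue is then at least an average of $d/2$ variables, each distributed as $1-\cos(\pi J/\ell)\ge2J^2/\ell^2$, with $J$ a uniform integer in $(-\ell/2,\ell/2]$. Convexity gives
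$$\frac1{m_0}\operatorname{tr}(I+uL/d)^{-2}\le\mathbb E\,(1+2uJ^2/\ell^2)^{-2}\le\frac1\ell+\frac2{\sqrt u}.$$

With $u=\ell^{4/5}$ we get $f(uL/d)\le Cm_0v\ell^{-2/5}$. The ratio is at least $c\ell^{2/5}\ge\exp(c'\log m/D)$. Since $\psi\le2\log m/D$, Lemma 5 completes the proof of Theorem 2. ∎

### 6.4 Two further examples

*Independent sampling does not suffice.* Join vertices at cyclic distance at most $r\le m/4$, and let $\Theta$ place them evenly on the unit circle. Then $\|L\Theta\|_F^2\asymp r^6/m^3$. Suppose the edges receive independent weights of mean one, with expected average degree at most $D=r/4$.

At least $mr/4$ edges of cyclic length at least $r/2$ are then kept with probability at most $1/2$, and their weights have variance at least 1. Therefore
$$\mathbb E\|(\tilde L-L)\Theta\|_F^2\ge c\,\frac{m^2}{D^3}\,\|L\Theta\|_F^2 .$$
For $\Theta^*=\Theta$, $XX^T=I$, $\sigma=0$ and small $\alpha$, the risk is inflated by this order. Independent unbiased sampling thus needs degree at least of order $m^{2/3}$, where Theorem 1 needs order $\log m$.

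*Theorem 3 needs a condition on the degrees.* Suppose (5) holds for the complete bipartite graph with sides of sizes $a$ and $8a^2$. Testing on zero-sum vectors supported on the large side shows that the weights at each vertex of the small side lie within Euclidean distance $a/2$ of their mean. Testing on the indicator of the small side shows that at least $a/9$ of these means are at least $1/4$. Each such vertex keeps at least half of its edges, so at least $1/18$ of all edges survive.

## 7 Conclusion

We have determined, up to constants in the exponent, how much the Laplacian regularized estimator can gain from a dense graph over its sparse subgraphs. The gain can be polynomial at bounded degree, is bounded at logarithmic degree, and vanishes beyond it.

The construction runs in polynomial time, and we do not know a nearly linear one. The instances in Theorem 2 use an ill-conditioned $X$. For $D\ll\log m$ the sharp lower bound concerns subgraphs, and the exact rate when new edges are allowed remains open.

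## Appendix A. Proof of Lemma 2

Rescale so that $\tau=1$. The density of $h$ is at most $(2\pi)^{-p/2}$, and the event is a simplex of volume $(ap)^p/p!\le(ea)^p$. This proves the first bound.

For the second bound, write $h=g+y$ with $g$ standard Gaussian and independent of $y$. Condition on $y$.

Suppose at least $p/2$ coordinates have $y_e\le4a$. Each of the corresponding $h_e$ is negative, independently, with probability at least
$$\mathbb P(g_1>4a)\ge(2\pi)^{-1/2}e^{-(4a+1)^2/2}\ge2e^{-15a^2}.$$
So all of them are nonnegative with probability at most $\exp(-pe^{-15a^2})$.

Otherwise the set $J=\{e:y_e>4a\}$ has more than $p/2$ elements. The event forces $\sum_Jh_e\le2a|J|$, and hence $\sum_Jg_e\le-2a|J|$. This has probability at most $e^{-2a^2|J|}\le e^{-p}$. ∎

## Appendix B. Proof of Lemma 3

This is the upper barrier argument of Batson et al. (2012), in the form for general semidefinite matrices of de Carli Silva et al. (2016). We maintain
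$$G_j=\Big((m+j)I-\tfrac12\sum_{i\le j}A_i\Big)^{-1}\succ0,\qquad\operatorname{tr}G_j\le1 .$$
This holds for $j=0$. Given $G_j$, put $G=(G_j^{-1}+I)^{-1}$ and
$$\nu=\operatorname{tr}G_j-\operatorname{tr}G=\operatorname{tr}(G_jG)\ge\operatorname{tr}G^2 .$$
Call the oracle on $Q=G+G^2/\nu$, which has trace less than 2, and obtain $A_{j+1}$.

Let $K=\frac12G^{1/2}A_{j+1}G^{1/2}$, $a=\operatorname{tr}K$ and $b=\operatorname{tr}(GK)/\nu$. Then $a+b<1$, so $0\prec(I-K)^{-1}\preceq I+K/(1-a)$. Thus $G_{j+1}=G^{1/2}(I-K)^{-1}G^{1/2}$ is positive definite, and
$$\operatorname{tr}G_{j+1}\le\operatorname{tr}G+\frac{b\nu}{1-a}\le\operatorname{tr}G_j .$$
Positivity of $G_m$ is the claim. ∎

## Appendix C. Proof of Lemma 4

By (1) and (2), it suffices to treat one index $j$, which we suppress. Put $\tilde S=(I+t\tilde L)^{-1}$ and $\Xi=t(\tilde L-L)$. Then
$$\tilde S-S=-\tilde S\Xi S=-S\Xi S+S\Xi\tilde S\Xi S,\qquad\mathbb E\Xi=0.\tag{13}$$
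Since $tLS=I-S$, condition (3) gives $\mathbb E\|\Xi Sx\|^2\le\beta\|(I-S)x\|^2$ for every $x$.

*Bias.* Let $b=(I-S)\theta$ and $\tilde b=(I-\tilde S)\theta$. Both $\tilde S$ and $I-S$ are contractions. The two identities in (13), with the Cauchy–Schwarz inequality, give
$$\mathbb E\|\tilde b-b\|^2\le\beta\|b\|^2,\qquad|\mathbb E\langle b,\tilde b-b\rangle|=|\mathbb E\langle\Xi Sb,\tilde S\Xi S\theta\rangle|\le\beta\|b\|^2 .$$
Hence $\big|\mathbb E\|\tilde b\|^2-\|b\|^2\big|\le3\beta\|b\|^2$.

*Variance.* From $\pm\Xi\preceq\varepsilon S^{-1}$ we get $\pm(\tilde S-S)\preceq2\varepsilon S$. The product of the two semidefinite matrices $2\varepsilon S\pm(\tilde S-S)$ has nonnegative trace, so
$$\|\tilde S-S\|_F^2\le4\varepsilon^2\|S\|_F^2.\tag{14}$$
Also $0\preceq S\Xi\tilde S\Xi S\preceq2S\Xi S\Xi S\preceq2\varepsilon^2S$. By (13), $0\le\mathbb E\langle S,\tilde S-S\rangle\le2\varepsilon^2\|S\|_F^2$. Hence
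$$0\le\mathbb E\|\tilde S\|_F^2-\|S\|_F^2\le8\varepsilon^2\|S\|_F^2 .$$

Summing over $j$ in (2) proves the first claim. The second follows from
$$\mathbb E_\Omega\|\hat\Theta_{\tilde L}-\hat\Theta_L\|_F^2=\sum_j\Big(\|\tilde b_j-b_j\|^2+\frac{\sigma^2}{s_j}\|\tilde S_j-S_j\|_F^2\Big),\tag{15}$$
which is a consequence of (1). ∎

## Appendix D. Proof of Theorem 3

We use three further known results.

- *Partial coloring* (Rothvoss, 2017, Theorem 8 of the arXiv version). There is $\gamma_0>0$ such that the following holds for large $p$. If a symmetric convex set has Gaussian measure at least $1/2$ in a subspace of $\mathbb R^p$ of codimension at most $\gamma_0p$, then its closure contains a point of $[-1,1]^p$ with at least $cp$ entries in $\{-1,1\}$.
- *Sums of semidefinite matrices* (Tropp, 2016). Independent $m\times m$ matrices $T_i\succeq0$ satisfy $\mathbb E\|\sum T_i\|\le2\|\sum\mathbb ET_i\|+C\log m\ \mathbb E\max_i\|T_i\|$.
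- *The matrix Khintchine inequality.* For symmetric $m\times m$ matrices $A_e$ and independent standard normals $g_e$, we have $\mathbb E\|\sum g_eA_e\|\le C(\log m\,\|\sum A_e^2\|)^{1/2}$.

Let $\Pi$ be the spectral projector of $L$ for the interval $(0,\Delta/2\kappa)$, and put $\Theta=L^+\Pi$. If $W$ is the adjacency matrix, then $L\succeq(\Delta/\kappa)I-W$ and $\|W\|_F^2\le m\Delta$. By Weyl's inequality,
$$\operatorname{rank}\Pi\le4\kappa^2m/\Delta .$$

*One round.* Let $M$ be a reweighted subgraph with $N\ge CH$ edges. This forces $\Delta\ge\log m$. Put $\mu=\|M\Theta\|$. We claim that some $\delta\in[-1,1]^N$ has at least $cN$ entries $-1$ and satisfies
$$\|M_\delta\Theta\|\le C\mu\big(\sqrt{H/N}+\kappa H/N\big),\qquad\pm M_\delta\preceq C\sqrt{H/N}\,M.\tag{16}$$

Partition the vertices into $V_1,V_2$ so that the set $F$ of crossing edges has $|F|\ge N/2$. We work in $\mathbb R^F$ and take $\gamma=\gamma_0/14$. Let $B(\delta)$ consist of the rows $B_i$ of $M_\delta\Theta$ with $i\in V_1$. Row $B_i$ depends only on the block $F_i$ of crossing edges at $i$. These blocks partition $F$, and $|F_i|\le\Delta$.

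For any $m\times m$ matrix $Q$, the form $\|B(\delta)Q\|_F^2$ is block diagonal and is dominated by $\|M_\delta\Theta Q\|_F^2$. By Lemma 1, there is a block diagonal projector $P_Q$ of corank at most $\gamma N$ on whose range
$$\|B(\delta)Q\|_F^2\le C\mu^2HN^{-2}\|\Pi Q\|_F^2\,\|\delta\|^2.\tag{17}$$

The quantity $\mathbb E_{\delta\sim\mathcal N(0,\Sigma)}\|B(\delta)Q\|_F^2$ is bilinear in $\Sigma$ and $QQ^T$. Let $\Sigma$ range over block diagonal matrices with $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le\gamma N$. Let $QQ^T$ range over semidefinite matrices of trace one. For each $Q$, the choice $\Sigma=P_Q$ gives a value at most $C\mu^2H/N$. By the minimax theorem, a single $\Sigma$ satisfies
$$\mathbb E\,B^TB\preceq C\mu^2(H/N)I .$$

Let $\mathcal W_1$ be the intersection of the range of $P_I$ with the spectral subspace of $\Sigma$ for $[1/2,1]$. It is a direct sum over the blocks and has codimension at most $3\gamma N$. Its projector is dominated by $2\Sigma$.

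For $\delta$ standard Gaussian on $\mathcal W_1$, the rows $B_i$ are independent. Applying (17) with $Q=I$ to each block gives
$$\mathbb E\max_i\|B_i\|^2\le C\mu^2HN^{-2}\cdot\frac{\kappa^2m}\Delta\cdot(\Delta+\log m)\le C\mu^2\kappa^2mH/N^2 .$$
The bound on semidefinite sums now yields $\mathbb E\|B\|^2\le C\mu^2(H/N+\kappa^2H^2/N^2)$. Construct $\mathcal W_2$ in the same way for the rows in $V_2$.

Next put $A_e=w_e(M^+)^{1/2}b_eb_e^T(M^+)^{1/2}$, so that $\sum A_e\preceq I$ and $\sum\|A_e\|\le m$. Let $\mathcal W_3$ impose $\delta_e=0$ whenever $\|A_e\|>m/(\gamma N)$. Its codimension is at most $\gamma N$. For a standard Gaussian on $\mathcal W_3$, the Khintchine inequality gives $\mathbb E\|\sum\delta_eA_e\|\le C\sqrt{H/N}$.

By Jensen's inequality, these Gaussian expectations do not increase on passing to $\mathcal W_1\cap\mathcal W_2\cap\mathcal W_3$. This subspace has codimension at most $7\gamma N\le\gamma_0|F|$. By Markov's inequality, (16) defines a closed symmetric convex subset of it with measure at least $1/2$. Partial coloring, followed by a sign change if necessary, proves the claim.

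*Iteration.* Starting from $M=L$, replace $M$ by $M+M_\delta$ until $N\le K\kappa H/\varepsilon^2$, where $K$ is a large absolute constant. The relative errors in (16) sum geometrically, and initially $\mu\le1$. The final graph therefore satisfies
$$\|(\tilde L-L)L^+\Pi\|\le\frac\varepsilon2,\qquad\pm(\tilde L-L)\preceq\frac\varepsilon{4\sqrt\kappa}L .$$
Since $\|L\|\le2\Delta$, the second bound gives
$$\|(\tilde L-L)L^+(I-\Pi)\|\le\sqrt{2\Delta}\cdot\frac\varepsilon{4\sqrt\kappa}\cdot\sqrt{2\kappa/\Delta}=\frac\varepsilon2 .$$
As $\tilde L-L$ vanishes on $\ker L$, this proves (5). By (5) and the first identity in (13), $\|\tilde b_j-b_j\|\le\varepsilon\|b_j\|$. The statistical claim then follows from (14) and (15). ∎
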